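# Near-tight bounds for cost effective active search with an inexact model

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost effective active search asks for $T$ positive points from a pool of $n$ points, using as few labels as possible. Its known $\Omega(n^{0.16})$ inapproximability is computational and assumes an exact probability model. We ask what nonmyopic planning can achieve when computation is free but the model is slightly wrong: every posterior probability, given any data, has log-odds error at most $\epsilon\le 1/2$. We prove that the best worst-case approximation ratio is $\min\{1+\epsilon^2T,\ n/T\}$ up to polylogarithmic factors, and hence $\tilde\Theta(1+\epsilon\sqrt n)$ for the worst target. The upper bound is attained by policies that plan exactly, with no limit on computation, but only about $1/\epsilon^2$ positives ahead. Planning all the way to the target can be far worse. For every fixed $\epsilon$, the model's Bayesian optimal policy can cost $\Omega(n/\log^3 n)$ times the optimum, at a target for which the short horizon guarantees $O(\log n)$.

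## 1 Introduction

In active search we label the points of a large pool one at a time, hoping to uncover rare positives such as active compounds in a chemical library. Jiang et al. [2019] formulated *cost effective active search* (CEAS), in which the search continues until $T$ positives are found and we pay for every label. They derived the Bayesian optimal policy and proved that, given an exact posterior oracle, efficient policies must lose a factor of $\Omega(n^{0.16})$ against it.

Their practical policy, ENCES, deliberately plans for a number $r$ of positives smaller than the true remaining target. On their drug discovery data, $r=20$ did better than $r=10$, $30$ or $40$. One reason they offer is that long plans may be harmful when the model is inaccurate, and they leave a principled choice of $r$ open. This raises a question about any improvement of their policy: *how close to the optimum can better planning bring us, if the model is only approximately right?*

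We answer this question up to logarithmic factors for models whose predictions all have log-odds error at most $\epsilon\le1/2$. Our main result is a lower bound. Every algorithm, even one that reads the entire model and has unlimited computation, has worst-case ratio

$$\tilde\Omega\big(\min\{\epsilon^2T,\ n/T\}\big).$$

For the worst target this is $\Omega(\epsilon\sqrt n/\log^3n)$. Errors as small as $n^{-1/3}$ therefore create a larger gap than the $n^{0.16}$ known to arise from limited computation.

We then show that planning exactly for $r$ positives at a time has ratio $O\big((T/r)\,e^{12\epsilon^2r}\big)$. With $r\approx1/\epsilon^2$, this and the trivial bound $n/T$ match the lower bound up to logarithmic factors. Finally, for $r$ dividing $T$, we give examples in which planning with horizon $r$ loses a factor of $\Omega(T/r)$, and others in which it loses a factor exponential in $\epsilon^2r$. The upper bounds concern labeling cost only; we do not claim that the policies are computationally efficient.

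## 2 Related work

Garnett et al. [2012] developed the Bayesian treatment of budgeted active search. Jiang et al. [2017] proved it inapproximable, and Jiang et al. [2019] proved the $\Omega(n^{0.16})$ bound for CEAS. Ghuge et al. [2026] cite the latter as the barrier for general correlations and obtain better ratios for structured ones. These hardness results restrict the number of calls to an exact model, whereas we allow unlimited calls to an inexact one, so the two kinds of result are formally incomparable. From these proofs, and from Golovin and Krause [2011], we borrow the idea of using parities to encode the location of many positives.

The closest work on misspecification measures error between joint distributions. Cuong et al. [2016] bound the extra cost of active learning by a multiple of the $\ell_1$ distance between the true and assumed priors. Simchowitz et al. [2021] prove tight sensitivity bounds for Thompson sampling and related algorithms in terms of total variation. A model can make uniformly accurate predictions while being at total variation distance nearly one from the truth. This happens in our hard instances, where such bounds give no useful guarantee.

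That an inaccurate model favors a short horizon is known in reinforcement learning [N. Jiang et al., 2015] and Bayesian optimization [Yue and Al Kontar, 2020]. In CEAS, we find that the horizon should be counted in positives, however many negatives lie between them. We also prove that truncating it is nearly optimal among all algorithms. We know of no earlier bounds of this kind for active search.

Our proofs use three standard techniques: change of measure as in bandit lower bounds [Auer et al., 2002], limited independence from random polynomials [Joffe, 1974], and the doubling analysis of latency problems [Im et al., 2016].

## 3 Search with an inexact model

The labels of a pool $\mathcal X$ of $n\ge2$ points are drawn from a *true prior* $P$ on $\{0,1\}^{\mathcal X}$. Given a target $1\le T\le n$, a policy queries points until it has found $T$ positives or exhausted the pool. Its cost is the number of queries. Let $\mathrm{OPT}(P)\ge T$ be the minimum expected cost, and write $p(x\mid\mathcal D)=P(y_x=1\mid\mathcal D)$ for the true posterior given observations $\mathcal D$.

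A *model* is any function $q(x\mid\mathcal D)\in[0,1]$. It is *coherent* if it is the posterior of some prior $Q$. The nearest neighbor models used in practice need not be coherent.

**Definition 1.** *A model $q$ is $\epsilon$-accurate for $P$ if, for every $\mathcal D$ with $P(\mathcal D)>0$ and every unlabeled $x$, either $q(x\mid\mathcal D)=p(x\mid\mathcal D)\in\{0,1\}$, or both lie in $(0,1)$ and*

$$\big|\operatorname{logit}q(x\mid\mathcal D)-\operatorname{logit}p(x\mid\mathcal D)\big|\le\epsilon,\qquad \operatorname{logit}s=\log\tfrac{s}{1-s}.$$

Throughout, $0<\epsilon\le1/2$. An algorithm receives $T$, $\epsilon$ and the whole function $q$. It may be randomized, may adapt to the labels in any way, and has unlimited computation. Its *ratio* is the supremum of $\mathbb E_P[\mathrm{cost}]/\mathrm{OPT}(P)$ over all $P$ and all models that are $\epsilon$-accurate for $P$. Let $\rho(n,T,\epsilon)$ be the infimum of the ratio over all algorithms.

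We use two standard facts. First, a binomial variable $Z$ with mean $m$ satisfies the Chernoff bounds

$$\Pr(Z\ge a)\le e^{-(a-m)^2/(2a)}\quad(a\ge m),\qquad \Pr(Z\le a)\le e^{-(m-a)^2/(2m)}\quad(a\le m).\tag{1}$$

Second, let $\theta\le1/40$ and $\operatorname{logit}\theta'=\operatorname{logit}\theta+\eta$, with $0<\eta\le1/2$. Then $\theta'/\theta-1=(e^\eta-1)(1-\theta')$, so

$$(1+0.95\eta)\theta\le\theta'\le2\theta,\qquad \mathrm{KL}(\theta\,\|\,\theta')=\log(1-\theta+\theta e^\eta)-\theta\eta\le\theta\eta^2.\tag{2}$$

Suppose two priors differ only on a set of *coins*: points independent of each other and of the remaining points, with bias $\theta$ under the first prior and $\theta'$ under the second. Suppose a policy queries $s$ of these coins in expectation under the first prior. By the chain rule and Pinsker's inequality, the two laws of its run have total variation distance at most

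$$\sqrt{s\theta\eta^2/2}.\tag{3}$$

### 3.1 Hardness of search with an inexact model

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $n\ge2$, $1\le T\le n$ and $0<\epsilon\le1/2$,*

$$c\,\min\left\{\frac{\epsilon^2T}{\log^4(2+\epsilon^2T)},\ \frac{n}{T\log^2n}\right\}\ \le\ \rho(n,T,\epsilon)\ \le\ C\,\min\left\{1+\epsilon^2T,\ \frac nT\right\}.$$

*The lower bound holds even if the model is coherent and the pool always contains at least $T$ positives.*

Thus a constant ratio on all pools is possible exactly when $\epsilon=O(1/\sqrt T)$. Maximizing over the target gives

$$\Omega\big(\epsilon\sqrt n/\log^3n\big)\ \le\ \max_T\rho(n,T,\epsilon)\ \le\ O\big(1+\epsilon\sqrt n\big).$$

For the left inequality take $T=\lceil\sqrt n\log n/\epsilon\rceil$; if this exceeds $n$, the inequality is trivial.

The hard instance has a treasure of positives that is cheap to collect given a short key, and many groups of blocks of coins. If a block contains unusually many positives, the parity of their number equals one bit of the key. Otherwise the parity is uninformative. Under the model, hardly any block is informative. Under the true prior, one group has a slightly larger bias, and almost certainly all of its blocks are informative. The optimal policy reads that group, but an algorithm cannot afford to find it.

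There are two difficulties. First, the model must be accurate for *every* dataset, including very unlikely ones that nearly determine a block or reveal the key. We show that conditioning on a thresholded parity moves the mean of a binomial by at most a constant, however unlikely the conditioning event is. Second, a treasure made of identically labeled clumps would require too large a pool. We use levels of doubling size, each of which describes the next. The appendix proves the lower bound, and the next section proves the upper bound.

## 4 Approximation with a limited horizon

Fix a horizon $1\le r\le T$ and divide the search into *phases*. A phase ends when the number of positives found reaches the next multiple of $r$, or when the search ends. There are at most $R=\lceil T/r\rceil$ phases. Put $\kappa=e^{3\epsilon^2r}$. We consider two deterministic policies, with ties broken arbitrarily.

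**BAYES-$r$** requires a coherent model $Q$. At every step it acts so as to minimize the $Q$-expected number of further queries needed to end the current phase. In particular, BAYES-$T$ is the Bayesian optimal policy for the model.

**DOUBLING-$r$** works with any model. It runs in rounds $j=0,1,\dots$, where round $j$ has $\lceil64\kappa^3R\rceil$ windows of $2^j$ queries each. At the start of a window, it chooses a decision tree of depth at most $2^j$ that stops when the phase ends and maximizes the model probability of ending the phase. The model probability of a path is the product of the one-step predictions along it. If the tree stops early, the rest of the window is filled with arbitrary queries.

**Theorem 2.** *Let the model be $\epsilon$-accurate for $P$, with $\epsilon\le1/2$. Then DOUBLING-$r$ has expected cost*

$$O\big((T/r)\,e^{12\epsilon^2r}\big)\cdot\mathrm{OPT}(P).$$

*If the model is coherent, the same bound holds for BAYES-$r$.*

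Taking $r=\min\{T,\lceil\epsilon^{-2}\rceil\}$ gives ratio $O(1+\epsilon^2T)$. Every policy has ratio at most $n/T$, so the upper bound in Theorem 1 follows.

### 4.1 Accumulation of model error

A *plan* from $\mathcal D$ is a decision tree with at most $r$ positive outcomes on each path. Its depth is unrestricted.

**Lemma 1.** *Let $P(\mathcal D)>0$, and let $E$ be a set of leaves of a plan from $\mathcal D$. Its true and model probabilities, given $\mathcal D$, satisfy $P(E)^2\le\kappa\,q(E)$ and $q(E)^2\le\kappa\,P(E)$.*

*Proof.* The same leaves have probability zero under both laws, and we discard them. Consider a node with true and model probabilities $p,q\in(0,1)$, and let $t=\operatorname{logit}q-\operatorname{logit}p$. Since $|t|\le\epsilon\le1/2$,

$$e^{-3\epsilon^2}\le1-1.7\epsilon^2\le1-(e^t-1)^2=e^t(2-e^t).$$

Therefore

$$e^{-3\epsilon^2}\frac{p^2}{q}+\frac{(1-p)^2}{1-q}
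=\big(1+p(e^t-1)\big)\big(1+p(e^{-t-3\epsilon^2}-1)\big)
\le e^{p(e^t+e^{-t-3\epsilon^2}-2)}\le1.$$

The corresponding inequality is immediate at a node with $p=q\in\{0,1\}$. Let $a(v)$ count the positives on the path to leaf $v$. Induction on the tree gives

$$\sum_v e^{-3\epsilon^2a(v)}\,\frac{P(v)^2}{q(v)}\le1.$$

As $a(v)\le r$, we obtain $\sum_vP(v)^2/q(v)\le\kappa$. Cauchy–Schwarz gives the first claim, and the second is symmetric. $\square$

### 4.2 From phases to expected cost

Fix a deterministic optimal policy $\pi^*$ for $P$, and let $c^*$ be its cost as a function of the labeling. Call $\mathcal D$ *$B$-good* if $P(c^*\le B\mid\mathcal D)\ge1/2$.

**Lemma 2.** *Let $\lambda\ge1$ be an integer, $0<\gamma\le1$, and $H=\lceil4R/\gamma\rceil$. Cut the run of a deterministic policy into rounds $j=0,1,\dots$, each consisting of $H$ windows of $\lambda2^j$ queries. Suppose that whenever a window of round $j$ starts with the search unfinished and the data $2^j$-good, a phase ends in that window with conditional probability at least $\gamma$. Then the expected cost is at most $18\lambda H\cdot\mathrm{OPT}(P)$.*

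*Proof.* Let $a_j$ be the probability that the search is unfinished when round $j$ starts. Along the run, $P(c^*>2^j\mid\mathcal D)$ is a nonnegative martingale. By the maximal inequality, the data ever fail to be $2^j$-good with probability at most $2P(c^*>2^j)$.

Let $W$ count the windows of round $j$ that start unfinished and $2^j$-good. There are at most $R$ phases, so $\gamma\,\mathbb E W\le Ra_j$, and hence $\Pr(W=H)\le a_j/4$. It follows that

$$a_{j+1}\le a_j/4+2P(c^*>2^j).$$

The sum $S=\sum_j2^ja_j$ is finite because the pool is finite. Also $\sum_j2^jP(c^*>2^j)\le2\,\mathrm{OPT}$. Thus $S\le1+S/2+8\,\mathrm{OPT}$, which gives $S\le18\,\mathrm{OPT}$. The expected cost is at most $\lambda HS$. $\square$

### 4.3 Guarantees for the two policies

*Proof of Theorem 2.* Suppose the search is unfinished and $\mathcal D$ is $B$-good. The *imitation plan* runs $\pi^*$ from its beginning and looks up any label already in $\mathcal D$. It stops after $B$ new queries or at the end of the phase. Let $E$ be the event that it ends the phase. This happens whenever $c^*\le B$, so $P(E\mid\mathcal D)\ge1/2$. By Lemma 1, $E$ has model probability at least $1/(4\kappa)$.

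For $B=2^j$, the plan chosen by DOUBLING-$r$ in round $j$ has at least this model probability of ending the phase. By Lemma 1 again, its true probability is at least $1/(16\kappa^3)$. Apply Lemma 2 with $\lambda=1$ and $\gamma=1/(16\kappa^3)$.

For BAYES-$r$, let $V$ be the number of queries it needs to end the phase from $\mathcal D$, as a function of the labeling. An alternative is to run the imitation plan and, if that fails, replay BAYES-$r$ from $\mathcal D$ while skipping known labels. Extra labels cannot delay the end of the phase, so this costs at most $B+V\mathbf 1_{E^c}$. Optimality under $Q$ gives

$$\mathbb E_Q[V\mathbf 1_E\mid\mathcal D]\le B.$$

With $\lambda=\lceil8\kappa\rceil$, Markov's inequality yields

$$Q(V\le\lambda B\mid\mathcal D)\ge\frac1{4\kappa}-\frac1\lambda\ge\frac1{8\kappa}.$$

By Lemma 1, $P(V\le\lambda B\mid\mathcal D)\ge1/(64\kappa^3)$. Lemma 2 with this value of $\gamma$ gives ratio $O(\kappa^4R)$. $\square$

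## 5 Horizons that are too short or too long

Each of the two factors in Theorem 2 reflects a real loss.

**Theorem 3.** *Let $r$ divide $T$ and let $0<\epsilon\le1/2$.*

*(a) There is an instance with an exact model on which BAYES-$r$ has ratio $\Omega(T/r)$.*

*(b) There is an instance with a coherent $\epsilon$-accurate model on which BAYES-$r$ has ratio $\Omega(e^{\epsilon^2r/25})$.*

*(c) For fixed $\epsilon$, all large $n$, and $T=\lceil21\epsilon^{-2}\log n\rceil$, there is an $n$-point instance with a coherent $\epsilon$-accurate model on which BAYES-$T$ has ratio $\Omega(\epsilon^6n/\log^3n)$.*

Suppose $\epsilon^2T\ge2$. By (a) and (b), a divisor $r$ of $T$ can give ratio $O(\epsilon^2T)$ on all pools only if

$$\Omega(\epsilon^{-2})\le r\le O\big(\epsilon^{-2}\log(\epsilon^2T)\big).$$

At the target in (c), Theorem 2 with $r=\lceil\epsilon^{-2}\rceil$ guarantees ratio $O(\log n)$.

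*Proof.* A *clump* is a set of points that share one label.

**(a)** We may assume $T\ge4$. Take $T^2$ small clumps of size $r$, each positive with probability $2/T$, and $T^2$ large clumps of size $T$, each positive with probability $1/T$, all independent. Probing the large clumps first gives $\mathrm{OPT}\le2T+2T^3e^{-T}=O(T)$.

Consider a phase that starts with no unlabeled point known to be positive. If no positive clump remains, its cost does not depend on the policy. Otherwise the policy must hit a positive clump and then make at least $r-1$ further queries. Only staying in that clump attains $r-1$ with certainty. By an exchange argument, minimizing the time of the first hit requires probing fresh clumps in decreasing order of probability.

So while small clumps remain, BAYES-$r$ probes only those, and it uses up one positive clump per phase. The first $\lfloor T^2/(4r)\rfloor$ small clumps include at most $T/(2r)$ positive ones in expectation. With probability at least $1/2$ they include fewer than $T/r$. The expected cost is therefore $\Omega(T^2/r)$.

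**(b)** The claim is trivial unless $e^{-\epsilon^2r/21}\le1/100$, which we assume; in particular $\epsilon^2r\ge1$. Fix any $\delta\in[e^{-\epsilon^2r/21},1/100]$. Let $\theta=1/(100T)$ and $\operatorname{logit}\theta'=\operatorname{logit}\theta+\epsilon$. The pool has three independent parts:

- $T-r$ points that are surely positive;
- $M=\lfloor T/(\delta\epsilon^2)\rfloor$ clumps of size $r$, of which exactly one, chosen uniformly, is positive;
- $N=\lfloor(1-\epsilon/3)r/\theta\rfloor$ coins, with bias $\theta$ under $Q$ and $\theta'$ under $P$.

The model $Q$ is $\epsilon$-accurate for $P$. Let $A$ be the event that at least $r$ coins are positive. We have $N\theta\le(1-\epsilon/3)r$ and, by (2), $N\theta'\ge(1+\epsilon/3)r$. So (1) gives $Q(A)\le\delta$ and $P(A^c)\le\delta$. Querying the sure points, then the coins, and then the clumps if necessary, shows that

$$\mathrm{OPT}(P)\le T+N+\delta(M+r)=O(Tr).$$

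BAYES-$r$ spends all phases but the last on the sure points, since any other query makes those phases longer in expectation. In the last phase, let it query $X$ coins and probe $Y$ distinct clumps. Extend its run, if necessary, by probing new clumps until the positive one is hit. The rank $Y^*$ of that clump in the probing order is uniform on $\{1,\dots,M\}$, and $Y\ge Y^*$ outside $A$. Hence

$$\mathbb E_QY\ge(M+1)/2-M\delta.$$

Ignoring the coins would end the phase at expected cost $(M+1)/2+r-1$. Optimality under $Q$ therefore forces $\mathbb E_QX\le r+M\delta$.

Now $(r+M\delta)\theta\epsilon^2\le0.02$, so (3) gives

$$P(Y\ge M/2)\ge Q(Y\ge M/2)-0.1\ge\tfrac12-\delta-0.1\ge\tfrac13.$$

The ratio is thus $\Omega(M/(Tr))=\Omega(1/(\delta\epsilon^2r))$. Choosing $\delta=e^{-\epsilon^2r/21}$ proves (b).

**(c)** Use the same instance with $r=T$ and $\delta=2T^2/(\epsilon^2n)$. For large $n$, this $\delta$ is admissible and the pool has at most $100T^2+n/2\le n$ points. Pad it with sure negatives, which does not affect the argument. The ratio is $\Omega(n/T^3)$. $\square$

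## 6 Conclusion

When every prediction has log-odds error at most $\epsilon\le1/2$, the best ratio for CEAS is $\min\{1+\epsilon^2T,n/T\}$ up to polylogarithmic factors, and planning about $1/\epsilon^2$ positives ahead attains it. In the worst case, this supports a horizon set by the accuracy of the model over one proportional to the target.

Our lower bound applies to every policy, including ENCES. Our upper bound does not cover ENCES, which resets its horizon at each step and assumes conditional independence. We have not optimized the constants, and the logarithmic gaps in Theorem 1 remain open.

## References

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

N. V. Cuong, N. Ye, and W. S. Lee. Robustness of Bayesian pool-based active learning against prior misspecification. *AAAI*, 2016.

R. Garnett, Y. Krishnamurthy, X. Xiong, J. Schneider, and R. Mann. Bayesian optimal active search and surveying. *ICML*, 2012.

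R. Ghuge, J. Moondra, and M. Singh. Stochastic function certification with correlations. arXiv:2604.02611, 2026.

D. Golovin and A. Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. *JAIR*, 2011.

S. Im, V. Nagarajan, and R. van der Zwaan. Minimum latency submodular cover. *ACM Transactions on Algorithms*, 2016.

N. Jiang, A. Kulesza, S. Singh, and R. Lewis. The dependence of effective planning horizon on model accuracy. *AAMAS*, 2015.

S. Jiang, G. Malkomes, G. Converse, A. Shofner, B. Moseley, and R. Garnett. Efficient nonmyopic active search. *ICML*, 2017.

S. Jiang, B. Moseley, and R. Garnett. Cost effective active search. *NeurIPS*, 2019.

A. Joffe. On a set of almost deterministic $k$-independent random variables. *Annals of Probability*, 1974.

M. Simchowitz, C. Tosh, A. Krishnamurthy, D. Hsu, T. Lykouris, M. Dudík, and R. Schapire. Bayesian decision-making under misspecified priors with applications to meta-learning. *NeurIPS*, 2021.

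X. Yue and R. Al Kontar. Why non-myopic Bayesian optimization is promising and how far should we look-ahead? A study via rollout. *AISTATS*, 2020.

## Appendix: Hardness of search with an inexact model

The lower bound in Theorem 1 follows from this statement.

**Proposition 1.** *Let $K\ge1$ be an integer and $k=\lceil\log_2(256K)\rceil$, and suppose that*

$$10^6Kk^4\le\epsilon^2T.\tag{4}$$

*There are priors $Q,P_1,\dots,P_J$ on $O(KT\log^2T)$ points, each always containing at least $T$ positives, such that:*

1. *$Q$ is $\epsilon$-accurate for every $P_j$;*
2. *$\mathrm{OPT}(P_j)\le6T$ for every $j$;*
3. *every algorithm given $Q$ has expected cost at least $KT/2$ under some $P_j$.*

To deduce the theorem, let $K$ be the integer part of a sufficiently small constant times the minimum in its lower bound. If $K=0$, use $\rho\ge1$. Otherwise (4) holds and the instance has at most $n$ points. After padding with sure negatives, it gives $\rho\ge K/12$.

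We now prove the proposition. Put $B=KT$.

### A.1 The instance

**The treasure.** Let $b=\lceil\log_2(128B)\rceil$. Identify the field $\mathbb F$ of size $2^b$ with $\{0,1\}^b$, and list its elements as $\alpha_1,\alpha_2,\dots$. Let $L$ be the least integer with $b2^{L+1}\ge T$. By (4),

$$L\ge1,\qquad b2^{L+1}<2T\le2^b,\qquad 8\le k\le b=O(\log T).$$

Draw independent uniformly random polynomials $f_0,\dots,f_{L+1}$ over $\mathbb F$, where $f_\ell$ has degree less than $2^\ell$. Thus $f_\ell$ is described by $b2^\ell$ bits.

The treasure has levels $\ell=0,\dots,L$. Level $\ell$ has $b2^{\ell+1}$ rows, and each row has one point for every pair $(h,v)\in\{0,1\}^{b-\ell}\times\{0,1\}$. Exactly one point in row $i$ is positive:

- its *address* $h$ consists of the first $b-\ell$ bits of $f_\ell(\alpha_i)$;
- its *bit* $v$ is the $i$th bit in the description of $f_{\ell+1}$.

Each level has $4b2^b$ points, so the treasure has $O(KT\log^2T)$ points. Level $L$ alone contains at least $T$ positives. The *key* $w\in\{0,1\}^k$ consists of the first $k$ bits of the constant $f_0$.

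**The coins.** There are $J=6000Kk^2$ groups, each with $k$ blocks of $N=\lfloor T/k\rfloor$ coins. This adds $O(KT\log^2T)$ points. Set

$$\theta=\frac1{40K},\quad\mu=N\theta,\quad\eta=\sqrt{60k/\mu},\quad\tau=(1+\eta/2)\mu,\quad\operatorname{logit}\theta'=\operatorname{logit}\theta+\eta.$$

Since $\mu\ge T/(80Kk)$, condition (4) implies

$$9k\eta\le\epsilon,\qquad\mu\ge12500k^3.\tag{5}$$

**The priors.** Under $U_0$, the treasure is drawn as above and all coins have bias $\theta$, independently of each other and of the treasure. For $j\ge1$, the law $U_j$ is the same except that the coins of group $j$ have bias $\theta'$.

Let $Z_{g,i}$ count the positives in block $i$ of group $g$. Define

$$\phi(z,u)=1+(-1)^{z+u}\,\mathbf 1[z\ge\tau],\qquad\Phi=\prod_{g=1}^J\prod_{i=1}^k\phi(Z_{g,i},w_i).$$

For $0\le j\le J$, let $C_j=\mathbb E_{U_j}\Phi$, and let $P_j$ have density $\Phi/C_j$ with respect to $U_j$. The model is $Q=P_0$. Under every $P_j$, a block with $Z_{g,i}\ge\tau$ satisfies $Z_{g,i}\equiv w_i\pmod2$.

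Put $\delta=e^{-3k}$. By (2), $N\theta'-\tau\ge0.45\eta\mu$ and $N\theta'\le2\mu$. Using (1), $\eta^2\mu=60k$, and $K\le2^k/256$, we get

$$\Pr(\mathrm{Bin}(N,\theta)\ge\tau)\le\delta,\qquad\Pr(\mathrm{Bin}(N,\theta')<\tau)\le\delta,\qquad Jk\delta\le0.001.\tag{6}$$

### A.2 Accuracy of the model

**Lemma 3.** *Let $Z\sim\mathrm{Bin}(m,s)$ with $m\ge1$ and $0<s\le1/2$. Let $\chi(z)=\pm(-1)^z\mathbf 1[z\ge z_0]$, for any fixed sign and real $z_0$. Regard $F=\mathbb E[1+\chi(Z)]$ as a function of $t=\operatorname{logit}s$. Then*

$$|F-1|\le\max_z\Pr(Z=z),\qquad F>0,\qquad\left|\frac{d}{dt}\log F\right|\le4.$$

*Proof.* An alternating sum of a nonnegative unimodal sequence over an interval is at most its largest term in absolute value. Indeed, every superlevel set is an interval, over which the signs sum to $0$ or $\pm1$.

Let $\pi$ be the mass function of $Z$, let $\nu=\lfloor(m+1)s\rfloor$ be its mode, and let $\bar z=ms$, so that $|\bar z-\nu|\le1$. Put $\Delta=1-\pi(\nu)>0$. The observation above gives $|F-1|\le\pi(\nu)$, and hence $F\ge\Delta$.

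On each side of $\nu$, the sequence $|z-\nu|\pi(z)$ is log-concave and so unimodal. Since $\pi$ decreases away from $\nu$, its terms are at most $\Pr(Z>\nu)$ on the right and at most $\Pr(Z<\nu)$ on the left. Therefore

$$\big|\mathbb E[(Z-\nu)\chi(Z)]\big|\le\Delta.$$

We also have $|\bar z-\nu|\le2\Delta$, by three cases.

- If $\nu=0$, then $\bar z\le1$ and $\Delta\ge1-e^{-\bar z}\ge\bar z/2$.
- If $\nu=m$, then $\Delta=1-s^m\ge1/2$.
- Otherwise $\pi(\nu-1)\pi(\nu+1)/\pi(\nu)^2=\frac{\nu(m-\nu)}{(\nu+1)(m-\nu+1)}\ge\frac14$. So $\pi(\nu-1)+\pi(\nu+1)\ge\pi(\nu)$, and again $\Delta\ge1/2$.

Finally,

$$\frac{dF}{dt}=\mathbb E[(Z-\bar z)(1+\chi(Z))]=(\bar z-\nu)+\mathbb E[(Z-\nu)\chi(Z)]+(\nu-\bar z)F.$$

Its absolute value is at most $3\Delta+F\le4F$. $\square$

Fix $j\ge1$ and any dataset $\mathcal D$ with $U_0(\mathcal D)>0$. Under $U_j$, the blocks and the treasure remain independent given $\mathcal D$, so

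$$C_jP_j(\mathcal D)=\sum_{u\in\{0,1\}^k}U_j(\mathcal D,\,w=u)\prod_{g,i}\mathbb E_{U_j}[\phi(Z_{g,i},u_i)\mid\mathcal D].$$

Compare this with the same formula for $Q=P_0$. We have $U_j(\mathcal D,w=u)=\Lambda(\mathcal D)\,U_0(\mathcal D,w=u)$, where $\Lambda(\mathcal D)$ is the likelihood ratio of the observed coins in group $j$.

The factors with $g\ne j$ agree in the two formulas, as do the factors of fully observed blocks. Each remaining factor is a function $F$ as in Lemma 3, with $Z$ counting the positives among the block's unobserved coins. Its logarithm therefore changes by at most $4\eta$. There are at most $k$ such factors, so

$$P_j(\mathcal D)=\frac{C_0}{C_j}\,\Lambda(\mathcal D)\,Q(\mathcal D)\,e^{\xi(\mathcal D)},\qquad|\xi(\mathcal D)|\le4k\eta.\tag{7}$$

In particular, $P_j$ and $Q$ have the same support.

Apply (7) to $\mathcal D\cup\{(x,1)\}$ and $\mathcal D\cup\{(x,0)\}$, when both are possible. The ratio of their values of $\Lambda$ is $e^\eta$ or $1$. The two posterior log-odds of $x$ thus differ by at most $(8k+1)\eta$, which is at most $\epsilon$ by (5). This proves part 1.

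We record one more consequence of Lemma 3. Every atom of a binomial of variance $\sigma^2$ is at most $1/\sigma$; this follows by Fourier inversion, since its characteristic function has modulus at most $e^{-2\sigma^2t^2/\pi^2}$ on $[-\pi,\pi]$. For $m\ge N/2$, the variable $Z\sim\mathrm{Bin}(m,\theta')$ has variance at least $\mu/4$. So for all integers $a,u$,

$$\big|\mathbb E\,\phi(a+Z,u)-1\big|\le\beta:=2/\sqrt\mu,\qquad\text{and }k\beta\le0.01\text{ by (5)}.\tag{8}$$

### A.3 Upper bound for the optimal policy

A policy that knows $j$ proceeds as follows, stopping as soon as it has $T$ positives.

1. Query all of group $j$, at cost at most $T$, and guess that $w_i$ is the parity of $Z_{j,i}$.
2. In the first row of level $0$, query the $2^{b-k+1}<2T$ points whose addresses begin with the guessed key. If none is positive, query the rest of the row, at cost less than $512KT$. The positive point reveals $f_0$.
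3. For $\ell=0,1,\dots$, use $f_\ell$ to compute all addresses in level $\ell$, and query the two points with the correct address in each row. This reveals $f_{\ell+1}$. Each row supplies a positive, so this step costs at most $2T$.

Given $w$, the blocks are independent under $P_j$, each with its law under $U_j$ reweighted by $\phi$. By (6) and (8), each block of group $j$ falls below $\tau$ with probability at most $\delta/(1-\beta)\le2\delta$. If none does, the guess is correct. Hence

$$\mathrm{OPT}(P_j)\le5T+2k\delta\cdot512KT\le6T,$$

by (6). This proves part 2.

### A.4 Lower bound for any algorithm

**Lemma 4.** *Under $U_0$, a policy making at most $B$ queries finds at least $T/2$ positives in the treasure with probability at most $1/20$.*

*Proof.* Fix the coins and the policy's randomness, which are independent of the treasure. We strengthen the feedback: whenever a query has the correct address for its row, the policy is told so and is told the row's bit. The first such query *opens* the row. Level $\ell$ is *broken* once $2^\ell$ of its rows are open. If no level is broken, the policy finds fewer than $2^{L+1}<2T/b<T/2$ positives in the treasure.

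We bound the probability that level $\ell$ is the first to be broken. Put $d=2^\ell$ and condition on every polynomial except $f_\ell$. Only the addresses in level $\ell$ and the bits in level $\ell-1$, if it exists, remain random. The run up to the break is then determined by two things:

- the $d$ times at which rows of level $\ell$ are opened;
- the bits of the rows opened in level $\ell-1$, in order. There are fewer than $d$ of these, since that level is unbroken, and we pad them to length $d$.

There are at most $\binom Bd2^d$ such descriptions. Each valid one specifies addresses for $d$ distinct rows of level $\ell$. The values of $f_\ell$ at $d$ distinct points are independent and uniform, so these addresses are all correct with probability $(d/2^b)^d$. The probability in question is therefore at most

$$\binom Bd2^d\left(\frac d{2^b}\right)^d\le\left(\frac{2eB}{2^b}\right)^d\le\left(\frac e{64}\right)^d.$$

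The sum over $d=1,2,4,\dots$ is less than $1/20$. $\square$

Fix an algorithm, give it the model $Q$, and stop it after at most $B$ queries. Extend it arbitrarily to histories that are impossible under $Q$, so that it can be run under every $U_j$. Choose a group $j$ in which it makes at most $B/J$ queries in expectation under $U_0$.

Let $G$ be the event that the run finds fewer than $T$ positives and makes at most $N/2$ queries in group $j$. We bound its probability under $U_0$, then $U_j$, and then $P_j$.

**Under $U_0$.** Each of the following events has probability at most $1/20$:

- finding at least $T/2$ positives in the treasure, by Lemma 4;
- finding at least $T/2$ positive coins, since their expected number is at most $\theta B=T/40$;
- making more than $N/2$ queries in group $j$, since $2B/(JN)\le4Kk/J\le1/20$.

Thus $U_0(G)\ge0.85$.

**Under $U_j$.** We have

$$\frac BJ\,\theta\eta^2=\frac{60kB}{JN}\le\frac{120Kk^2}{J}=0.02,$$

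so (3) gives $U_j(G)\ge0.75$.

**Under $P_j$.** Let $\Phi_j=\prod_i\phi(Z_{j,i},w_i)$, and let $A$ be the event that some block outside group $j$ has at least $\tau$ positives. Outside $A$ we have $\Phi=\Phi_j$. Under $U_j$, the event $A$ is independent of $\Phi_j$, and it has probability at most $0.001$ by (6).

Given the run and $w$, the unqueried coins are still independent under $U_j$, with unchanged biases. On $G$, every block of group $j$ has at least $N/2$ unqueried coins. By (8), the conditional expectation of $\Phi_j$ is then at least $(1-\beta)^k\ge0.99$. Consequently,

$$\mathbb E_{U_j}[\Phi\mathbf 1_G]\ge\mathbb E_{U_j}[\Phi_j\mathbf 1_G]-\mathbb E_{U_j}[\Phi_j]\,U_j(A)\ge0.99\cdot0.75-0.001(1+\beta)^k\ge0.74.$$

Conditioning on $w$ also gives $C_j\le(1+\beta)^k(1+\delta)^{Jk}\le1.02$. Hence $P_j(G)\ge1/2$.

The pool has more than $B$ points, so on $G$ the algorithm has made $B$ queries without finishing. Its expected cost under $P_j$ is at least $B/2=KT/2$. This proves part 3 and completes the proof of Proposition 1. $\square$
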